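# SALT: Matching Upper and Lower Bounds on Batch Increment for Lipschitz Losses with Zero Inlier Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

ALTBI (Cho et al., 2024) detects outliers by training on a truncated loss with growing mini-batches. Its analysis multiplies the batch size by $\gamma$ whenever the inlier risk is to be divided by $\gamma$, which amounts to order $1/\varepsilon$ samples for risk $\varepsilon$. We determine how far this cost can be reduced. As in that work, the losses are nonnegative with bounded gradients, and the inlier risk is smooth, has minimum zero, and satisfies the Polyak–Łojasiewicz inequality, here below its warm-up level. We add a margin condition on the outliers, and show that it cannot be relaxed by more than a constant factor. For $d$ parameters and any fixed condition number of at least two, the optimal number of samples is

$$\Theta\big(\min\{1/\varepsilon,\ \sqrt{d/\varepsilon}\}\big).$$

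If the data are accessed through loss and gradient evaluations, with unrestricted reuse of samples, the optimal number of evaluations is

$$\Theta\big(\min\{1/\varepsilon,\ d/\sqrt{\varepsilon}\}\big).$$

One algorithm, *Smoothed Adaptive Loss Truncation (SALT)*, attains both bounds at once. Thus the batch growth factor can be lowered from $\gamma$ to essentially $\sqrt\gamma$ in fixed dimension, and no further. No dimension-free reduction is possible.

## 1. Introduction

**Outlier detection by loss truncation:** A generative model trained on contaminated data tends to fit the inliers first. Kim et al. (2024) named this the inlier-memorization (IM) effect and used the loss of a briefly trained model as an outlier score. Cho et al. (2024) proposed ALTBI to strengthen the effect. After a warm-up, it discards samples with large losses and enlarges the mini-batch at every update.

The analysis of ALTBI adapts that of Dash (Xu et al., 2021). It pairs a batch of size $n_0\gamma^{t-1}$ with a target inlier risk of order $\gamma^{-t}$. The total cost, $O(1/\varepsilon)$, is that of ordinary stochastic gradient descent (SGD) on clean data.

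**Improvement of batch increment:** Both analyses assume that the minimal inlier risk is zero. If each per-sample loss is smooth, this assumption gives linear convergence on clean data with a constant batch size. ALTBI, however, asks for smoothness only of the *averaged* loss. An individual loss is merely Lipschitz, so it can be tiny and still have a gradient of full size. It is then unclear whether zero risk helps at all.

We show that it helps by an amount that depends on the number $d$ of parameters. Let $G$ bound the gradients, let $\mu$ be the Polyak–Łojasiewicz (PL) constant, and let

$$N=\frac{G^2}{\mu\varepsilon}$$

be the classical cost. Under the assumptions of Section 4, for a fixed condition number of at least two, constant confidence and small $\varepsilon$, we obtain the following orders. No logarithmic factors are hidden.

| Resource | Optimal amount for risk $\varepsilon$ | Optimal risk for budget $n$ |
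|---|---|---|
| Samples | $\min\{N,\sqrt{dN}\}$ | $(G^2/\mu)\min\{1/n,\ d/n^2\}$ |
| Loss and gradient evaluations | $\min\{N,d\sqrt N\}$ | $(G^2/\mu)\min\{1/n,\ d^2/n^2\}$ |

The lower bounds hold even when every outlier is labeled. The upper bound uses no labels.

Section 2 reviews earlier work, and Section 3 describes the algorithm. Section 4 states the upper and lower bounds. Section 5 discusses the margin condition and the guarantee stated for ALTBI. The propositions are proved in Appendix A. Our contributions are:

- We prove a sample lower bound for all algorithms, using convex losses.
- We prove an evaluation lower bound for all algorithms that access the data through losses and gradients, however they reuse samples.
- We match both bounds with one truncation method, so there is no trade-off between the two resources.

## 2. Related works

We begin with loss-based filtering. Iterative trimming was analyzed by Shen and Sanghavi (2019), and selection of the smallest loss by Shah et al. (2020). Haddock et al. (2026) prove linear convergence of quantile filtering when every loss is smooth and large subsets of inliers have strongly convex averages. Kang et al. (2026) use the ALTBI loss in active outlier detection. Kim and Kim (2026) study why the IM effect arises in autoencoders.

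Without zero risk, the rate $1/n$ is optimal for strongly convex stochastic optimization (Agarwal et al., 2012). Faster rates at small or zero risk are known for individually smooth losses (Zhang et al., 2017; Bassily et al., 2018; Zhang and Zhou, 2019; Woodworth and Srebro, 2021). Asi and Duchi (2019) and Chadha et al. (2022) treat convex interpolation problems under conditions relating each loss to its gradient. The latter also prove lower bounds. Under the regularity conditions of Dash and ALTBI, we know of no earlier upper bound better than $O(1/\varepsilon)$, and of no lower bound with the dimension dependence found here.

Several of our tools are established. The upper bound combines randomized smoothing (Duchi et al., 2012; Nesterov and Spokoiny, 2017) with the self-bounding inequality for smooth nonnegative functions (Srebro et al., 2010). The sample lower bound is an unseen-coordinate argument, as in Srebro et al. (2010), with rarely informative samples, as in Chadha et al. (2022). The evaluation lower bound uses random partitions with padded cells, in the spirit of Lee and Naor (2005). These reduce the problem to noisy derivative-free search, whose $d^2$ cost goes back to Shamir (2013). We prove the version of that bound that we need.

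## 3. Detailed description of SALT

### 3.1. Preliminaries

**Notations and definitions.** Samples are drawn independently from $P_*=(1-\alpha)P_i+\alpha P_o$. Here $P_i$ is the inlier law, $P_o$ is the outlier law, and $0\le\alpha\le1/2$. The loss $l(\theta;x)$ is nonnegative and differentiable in $\theta\in\mathbb R^d$. Its expectations under $P_i$ and $P_o$ are $L_i(\theta)$ and $L_o(\theta)$. An *instance* consists of these objects and a starting point $\theta_0$, which represents the result of the warm-up. Norms are Euclidean.

We measure two costs.

- An algorithm *using $n$ samples* knows $l$, observes $X_1,\dots,X_n$, and may perform any computation.
- An algorithm *using $Q$ evaluations* has access to an unlimited sequence $X_1,X_2,\dots$, but only through at most $Q$ queries. A query $(\theta,j)$ returns $l(\theta;X_j)$ and $\nabla_\theta l(\theta;X_j)$. Queries may be adaptive and may repeat an index.

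Algorithms may be randomized.

**Brief review of ALTBI.** At update $t$, ALTBI draws $n_0\gamma^{t-1}$ samples and averages the gradients of those with loss at most $\tau_t$. Its theory takes $\tau_t=L_i(\theta_{t-1})$, and its implementation takes a batch quantile.

### 3.2. Relationship between loss and gradient noise

Suppose that $L_i(\theta)\le\varepsilon$, and treat $G$, $\mu$ and the smoothness constant as fixed. A zero-risk parameter lies within distance $O(\sqrt\varepsilon)$. An inlier can therefore have loss of order $\sqrt\varepsilon$, and such inliers can carry the whole gradient. The threshold should be placed at this scale.

We need to estimate the gradient to accuracy $\sqrt\varepsilon$. Since $L_i$ is smooth, we can afford to perturb each coordinate of $\theta$ by about $\sigma=\sqrt{\varepsilon/d}$. Averaging over the perturbation makes every loss $O(1/\sigma)$-smooth. Nonnegativity then bounds the second moment of its gradient by $O(\varepsilon/\sigma)=O(\sqrt{d\varepsilon})$. This suggests batches of size $\sqrt{d/\varepsilon}$. It remains to compute the smoothed gradients cheaply.

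### 3.3. Proposed method

**Smoothing and two thresholds.** Let $G,L,\mu,a$ be the constants of Assumption 4.1 below, and let $\kappa=L/\mu$. Given a current risk bound $\varepsilon$, set

$$r=\sqrt{\varepsilon/\mu},\qquad \tau=16Gr,\qquad \sigma=\frac{r}{8\kappa\sqrt{2d}},\qquad s=\frac{G\sigma}{\sqrt d},\qquad \varphi(y)=y\,(1-y/s)_+^2. \tag{1}$$

Let $Z\in\mathbb R^d$ have independent coordinates with density $\frac12e^{-|z|}$. Evaluate $l$ and $\nabla l$ at $(\theta+\sigma Z;x)$ and form

$$\xi(x,Z)=I(l\le\tau)\left[(1-\varphi'(l))\,\nabla l+\varphi(l)\,\frac{\operatorname{sign}(Z)}{\sigma}\right], \tag{2}$$

where the sign is taken coordinatewise.

The upper threshold $\tau$ removes outliers. The lower threshold $s$ suppresses the gradients of very small losses, which may be large and mostly noise. The second term of (2) restores their mean exactly, using loss values alone.

**Mini-batch increment.** With $N=G^2/(\mu\varepsilon)$, define

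$$S(\varepsilon)=\min\{N,\kappa\sqrt{dN}\},\qquad W(\varepsilon)=\min\{N,\kappa d\sqrt N\}.$$

> **Algorithm 1: SALT**
>
> **Input:** $\theta_0$, the constants $G,L,\mu,a$, a horizon $T$, and levels $\delta_1,\dots,\delta_T\in(0,1)$.
>
> Set $\gamma=(1-\frac1{4\kappa})^{-1}$ and $\varepsilon_t=a\gamma^{-t}$. For $t=1,\dots,T$:
>
> 1. Compute (1), $S$ and $W$ at $\varepsilon=\varepsilon_{t-1}$.
> 2. Draw $n_t=\lceil10^4S\log(2/\delta_t)\rceil$ fresh samples.
> 3. For each sample, compute (2) at $\theta_{t-1}$ for $m_t=\lceil W/S\rceil$ fresh independent copies of $Z$.
> 4. Let $g_t$ be the average of these $n_tm_t$ vectors, and set $\theta_t=\theta_{t-1}-g_t/L$.
>
> **Output:** $\theta_T$ and the outlier score $l(\theta_T;\cdot)$.

**Remark 3.1.** Combining a scheduled threshold with growing batches is due to Xu et al. (2021). Mixtures of gradient-based and value-based estimators appear in Parmas and Sugiyama (2021) and Suh et al. (2022). In (2), the size of each loss determines the mixture. This choice gives the optimal evaluation count.

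## 4. Theoretical analysis

Fix constants $G>0$, $L\ge\mu>0$ and $0<a\le G^2/\mu$.

**Assumption 4.1 (Gradients and inlier risk).**

1. $\|\nabla_\theta l(\theta;x)\|\le G$ for all $\theta$ and $x$.
2. $\nabla L_i$ is $L$-Lipschitz.
3. $L_i(\theta_0)\le a$, and $2\mu L_i(\theta)\le\|\nabla L_i(\theta)\|^2$ whenever $L_i(\theta)\le a$.

These are the gradient conditions of Cho et al. (2024), stated on $\mathbb R^d$ with the PL inequality required only below the warm-up level. They imply $\min L_i=0$ (Lemma A.1).

**Assumption 4.2 (Outlier margin).** For every $\theta_*$ with $L_i(\theta_*)=0$ and every $y>0$,

$$\alpha\,P_o\big(l(\theta_*;X)\le y\big)\le\frac1{300}\cdot\frac{\mu y}{G^2}.$$

For example, this holds if every outlier has loss at least $300\alpha G^2/\mu$ at every such $\theta_*$. It is a margin condition of the type used by Xu et al. (2021). It does not follow from the IM assumption of Cho et al. (2024), which only asks for a gap between $L_o$ and $L_i$. Section 5 shows that such a gap is insufficient.

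Let $\mathcal C_d$ be the class of instances in dimension $d$ that satisfy both assumptions. We first state the upper bound.

**Proposition 4.1 (Upper bound).** *On every instance in $\mathcal C_d$, with probability at least $1-\sum_t\delta_t$, SALT satisfies $L_i(\theta_t)\le a\gamma^{-t}$ for all $t\le T$.*

*In particular, let $0<\varepsilon<a$, $0<\delta<1$ and $N=G^2/(\mu\varepsilon)$. Take $T=\lceil\log_\gamma(a/\varepsilon)\rceil$ and $\delta_t=\delta/(2(T-t+1)^2)$. Then $L_i(\theta_T)\le\varepsilon$ with probability at least $1-\delta$, and for an absolute constant $C$,*

$$\sum_t n_t\le C\kappa^2\log\frac{2\kappa}{\delta}\,\min\{N,\sqrt{dN}\},\qquad \sum_t n_tm_t\le C\kappa^2\log\frac{2\kappa}{\delta}\,\min\{N,d\sqrt N\}.$$

*When $L_i(\theta_T)\le\varepsilon$, the rule that flags $x$ if $l(\theta_T;x)>G\sqrt{2\varepsilon/\mu}$ almost surely flags no inlier. It misclassifies a fresh sample from $P_*$ with probability at most $1/(100\sqrt N)$.*

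For the lower bounds, call an algorithm *$\varepsilon$-accurate* if, on every instance in $\mathcal C_d$, its output satisfies $L_i(\hat\theta)\le\varepsilon$ with probability at least $2/3$. Below, $c>0$ is a sufficiently small absolute constant and $N=G^2/(\mu\varepsilon)$.

**Proposition 4.2 (Sample lower bound).** *Let $d\ge1$, $L\ge2\mu$, $a\le G^2/(16\mu)$ and $\varepsilon\le ca$. Every $\varepsilon$-accurate algorithm using $n$ samples has*

$$n\ge c\min\{N,\sqrt{dN}\}.$$

*This holds even if all losses are convex and all outliers are labeled.*

**Proposition 4.3 (Evaluation lower bound).** *Under the same conditions on $d,L,a,\varepsilon$, every $\varepsilon$-accurate algorithm using $Q$ evaluations has*

$$Q\ge c\min\{N,d\sqrt N\}.$$

*This holds even if all outliers are labeled.*

The losses used for Proposition 4.3 are nonconvex. Away from the optimum, each is a known function plus bumps on the cells of a random partition. The optimum affects only the probability that a bump is present. Hence even a complete exploration of one cell yields a single noisy bit about it. Averaging over the partition nevertheless produces a smooth, well-conditioned risk.

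**Corollary 4.4 (Batch growth factor).** *Let $L\ge2\mu$, $a\le G^2/(16\mu)$ and $\gamma,\lambda>1$. Suppose that an algorithm draws at most $n_0\lambda^{t-1}$ samples at update $t$. Suppose also that, for every $t$ and every instance in $\mathcal C_d$, it has $L_i(\theta_t)\le a\gamma^{-t}$ with probability at least $2/3$. Then $\lambda\ge\sqrt\gamma$. If the same $n_0$ and $\lambda$ work for every $d$, then $\lambda\ge\gamma$.*

Indeed, the first $t$ updates use $O(\lambda^t)$ samples. Apply Proposition 4.2 with $\varepsilon=a\gamma^{-t}$ and let $t\to\infty$. Keep $d$ fixed for the first claim, and take $d\ge N$ for the second.

Conversely, take $\gamma$ as in Algorithm 1 and $\delta_t=1/(6t^2)$. In fixed dimension SALT then has $n_t=O(\gamma^{t/2}\log(2t))$, so every $\lambda>\sqrt\gamma$ is attained.

## 5. Further discussions

**Necessity of the margin.** If the constant in Assumption 4.2 is enlarged enough, no amount of data can drive the risk to zero. The proof is the usual two-point argument for contaminated data (see Chen et al., 2016; Allouah et al., 2023).

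**Proposition 5.1.** *Let $L\ge2\mu$, $a\le G^2/(16\mu)$ and $0<\alpha\le1/2$. There are two instances with the same $l$, $P_*$ and $\theta_0$ such that:*

- *both satisfy Assumption 4.1, and Assumption 4.2 with $8$ in place of $1/300$;*
- *both have $L_o-L_i\ge G^2/(4\mu)$ on $\{L_i\le a\}$;*
- *every $\theta$ has inlier risk at least $\min\{a,\alpha^2G^2/(128\mu)\}$ in one of them.*

**Relation to the guarantee stated for ALTBI.** After restriction to a compact parameter set and normalization, the instances of Propositions 4.2 and 4.3 satisfy all the assumptions of Cho et al. (2024). This is checked in Appendix A.5.

The first family also shows why we changed the threshold. On it, the rule $\tau_t=L_i(\theta_{t-1})$ discards every sample with a nonzero gradient at $\theta_0$, so the parameter never moves. Proposition 4.2 of Cho et al. (2024) therefore does not hold as stated. Its proof treats the mean gradient of the retained inliers as unbiased for $\nabla L_i$. Our results do not use that proposition.

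## 6. Concluding remarks

For Lipschitz losses with a smooth PL inlier risk of minimum zero and an outlier margin, we determined the optimal numbers of samples and evaluations at any fixed condition number $\kappa\ge2$. The classical rate $1/n$ is optimal up to about $d$ samples or $d^2$ evaluations. Beyond these budgets the optimal risk decays quadratically.

Two questions remain open. Our upper and lower bounds differ by a factor of up to $\kappa^2\log\kappa$. For convex per-sample losses we determine the sample complexity, but not the evaluation complexity. The constants in SALT were chosen for the proof, and we have not tested the method empirically.

## References

- Agarwal, A., Bartlett, P., Ravikumar, P., and Wainwright, M. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.
- Allouah, Y., Guerraoui, R., Gupta, N., Pinot, R., and Rizk, G. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*, 2023.
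- Asi, H. and Duchi, J. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.
- Bassily, R., Belkin, M., and Ma, S. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.
- Chadha, K., Cheng, G., and Duchi, J. Accelerated, optimal, and parallel: Some results on model-based stochastic optimization. *ICML*, 2022.
- Chen, M., Gao, C., and Ren, Z. A general decision theory for Huber's $\epsilon$-contamination model. *Electron. J. Stat.*, 2016.
- Cho, S., Hwang, J., Bak, K.-Y., and Kim, D. ALTBI: Constructing improved outlier detection models via optimization of inlier-memorization effect. arXiv:2408.09791, 2024.
- Duchi, J., Bartlett, P., and Wainwright, M. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- Haddock, J., Ma, A., and Rebrova, E. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.
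- Kang, M., Park, S., and Kim, D. Memorize early, then query: Inlier-memorization-guided active outlier detection. arXiv:2601.10993, 2026.
- Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- Kim, D., Hwang, J., Lee, J., Kim, K., and Kim, Y. ODIM: Outlier detection via likelihood of under-fitted generative models. *ICML*, 2024.
- Kim, K. and Kim, D. What drives the inlier-memorization effect? A theory of outlier detection via early training dynamics. arXiv:2606.29791, 2026.
- Lee, J. R. and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Parmas, P. and Sugiyama, M. A unified view of likelihood ratio and reparameterization gradients. *AISTATS*, 2021.
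- Shah, V., Wu, X., and Sanghavi, S. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.
- Shamir, O. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- Shen, Y. and Sanghavi, S. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.
- Smale, S. and Zhou, D.-X. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 2007.
- Srebro, N., Sridharan, K., and Tewari, A. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
- Suh, H. J. T., Simchowitz, M., Zhang, K., and Tedrake, R. Do differentiable simulators give better policy gradients? *ICML*, 2022.
- Woodworth, B. and Srebro, N. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.
- Xu, Y., Shang, L., Ye, J., Qian, Q., Li, Y.-F., Sun, B., Li, H., and Jin, R. Dash: Semi-supervised learning with dynamic thresholding. *ICML*, 2021.
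- Zhang, L., Yang, T., and Jin, R. Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. *COLT*, 2017.
- Zhang, L. and Zhou, Z.-H. Stochastic approximation of smooth and strongly convex functions: Beyond the $O(1/T)$ convergence rate. *COLT*, 2019.

## Appendix A. Proofs of the theoretical results

We start with four lemmas. The first is the standard quadratic growth property (Karimi et al., 2016), restricted to a sublevel set.

**Lemma A.1.** *Under Assumption 4.1, if $L_i(\theta)\le a$, there is a $\theta_*$ with $L_i(\theta_*)=0$ and $\|\theta-\theta_*\|\le\sqrt{2L_i(\theta)/\mu}$.*

*Proof.* The gradient flow from $\theta$ stays in $\{L_i\le a\}$, so $L_i$ decays exponentially along it. While $L_i>0$,

$$-\frac{d}{dt}\sqrt{L_i}=\frac{\|\nabla L_i\|^2}{2\sqrt{L_i}}\ge\sqrt{\mu/2}\,\|\nabla L_i\|.$$

The flow thus has length at most $\sqrt{2L_i(\theta)/\mu}$. Take $\theta_*$ to be its limit. ∎

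**Lemma A.2.** *Let $f\ge0$ be bounded and $G$-Lipschitz, and let $f_\sigma(\theta)=Ef(\theta+\sigma Z)$. Then*

$$\nabla f_\sigma(\theta)=E\nabla f(\theta+\sigma Z)=\frac1\sigma E[f(\theta+\sigma Z)\operatorname{sign}(Z)],\qquad \|\nabla f_\sigma(\theta)\|^2\le\frac{2G}\sigma f_\sigma(\theta).$$

*Proof.* The first identity follows from dominated convergence, since $f$ is differentiable almost everywhere. For any bounded measurable $h$, differentiating the density gives

$$\nabla Eh(\theta+\sigma Z)=\sigma^{-1}E[h(\theta+\sigma Z)\operatorname{sign}(Z)].$$

Taking $h=f$ gives the second identity.

Next take $h=\langle\nabla f,e\rangle$ for a unit vector $e$. For every unit vector $e'$ we have $E|\langle\operatorname{sign}(Z),e'\rangle|\le1$. Hence $\nabla f_\sigma$ is $(G/\sigma)$-Lipschitz, and

$$0\le f_\sigma\Big(\theta-\frac\sigma G\nabla f_\sigma(\theta)\Big)\le f_\sigma(\theta)-\frac\sigma{2G}\|\nabla f_\sigma(\theta)\|^2.\qquad∎$$

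**Lemma A.3 (Smale and Zhou, 2007, Lemma 2).** *Let $U_1,\dots,U_n$ be i.i.d. in a Hilbert space, with $\|U_1\|\le B$ almost surely and $E\|U_1\|^2\le V$. With probability at least $1-\delta$,*

$$\Big\|\frac1n\sum_jU_j-EU_1\Big\|\le\frac{2B\log(2/\delta)}n+\sqrt{\frac{2V\log(2/\delta)}n}.$$

The last lemma concerns a search game. Fix $A\ge1$, let $M=(2A+1)^2$, and let $\zeta:\mathbb R^d\to[0,1]$ be measurable and vanish outside the ball of radius $2A$. A vector $\omega$ is drawn uniformly from $\{\pm d^{-1/2}\}^d$. A randomized player makes at most $J$ adaptive queries. A query $u\in\mathbb R^d$ returns a fresh Bernoulli variable with mean

$$p_\omega(u)=\frac{\zeta(u)}{2M}\max\{\|u-\omega\|^2,\tfrac14\}.$$

The player then names one more point. It wins if this point or some query lies within distance $1/2$ of $\omega$.

**Lemma A.4.** *There is an absolute constant $d_0\ge8$ such that, for $d\ge d_0$ and $J=\lfloor d^2/10^4\rfloor$, every player wins with probability at most $1/4$.*

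*Proof.* Let $\omega^j$ be $\omega$ with coordinate $j$ negated. For all $\omega$ and $u$,

$$\frac{\zeta(u)}{8M}\le p_\omega(u)\le\frac12,\qquad |p_\omega(u)-p_{\omega^j}(u)|\le\frac{2\zeta(u)|u_j|}{M\sqrt d}.$$

For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. Therefore

$$\sum_j\mathrm{KL}\big(p_\omega(u)\,\|\,p_{\omega^j}(u)\big)\le\frac{64\,\zeta(u)\|u\|^2}{Md}\le\frac{64}d.$$

Let $\mathcal T$ be the transcript together with the player's randomness, and let $P_\omega$ be its law given $\omega$. We use, in turn, independence of the coordinates of $\omega$, convexity of KL, and the chain rule over queries:

$$I(\omega;\mathcal T)\le\sum_jI(\omega_j;\mathcal T\mid\omega_{-j})\le\frac12E\sum_j\mathrm{KL}(P_\omega\|P_{\omega^j})\le\frac{32J}d.$$

If $\|u-\omega\|\le1/2$, then $u_j\omega_j\le0$ for at most $d/4$ indices. For fixed $u$, Hoeffding's inequality bounds the probability of this by $e^{-d/8}$. Under the product of the marginal laws of $\omega$ and $\mathcal T$, the winning event thus has probability at most $(J+1)e^{-d/8}$. This is at most $e^{-d/16}$ for large $d$. Data processing applied to this event gives

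$$P(\text{win})\cdot\frac d{16}\le I(\omega;\mathcal T)+\log2\le0.0032\,d+\log2.$$

The claim follows for large $d$. ∎

### A.1. Proof of Proposition 4.1

Fix an update and condition on the past. Write $\theta=\theta_{t-1}$ and suppose that $L_i(\theta)\le\varepsilon_{t-1}$. In parts (i)–(iii), $\varepsilon$ means $\varepsilon_{t-1}$, and the quantities (1), $N$, $S$ and $W$ are computed at this value. Note that

$$\mu r=G/\sqrt N,\qquad N\ge1,\qquad \sqrt N\le S\le W,\qquad s\le\tau.$$

**(i) Bias.** Let $f(\cdot;x)=\min\{l(\cdot;x),\tau\}$. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $\nabla f=I(l\le\tau)\nabla l$ almost everywhere. Both $\varphi$ and $\varphi'$ vanish above $s$. The identities of Lemma A.2, applied to $\varphi\circ l$ and to $f$, give

$$E_Z\,\xi(x,Z)=E_Z[I(l\le\tau)\nabla l]=\nabla f_\sigma(\theta;x). \tag{3}$$

Since $EZ=0$ and $E\|Z\|^2=2d$, smoothness of $L_i$ gives

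$$EL_i(\theta+\sigma Z)\le\varepsilon+L\sigma^2d\le2\varepsilon,\qquad \|E\nabla L_i(\theta+\sigma Z)-\nabla L_i(\theta)\|\le L\sigma\sqrt{2d}=\frac{\mu r}8. \tag{4}$$

By Markov's inequality, an inlier evaluation is discarded with probability at most $2\varepsilon/\tau$. Discarding therefore changes the mean inlier gradient by at most $2G\varepsilon/\tau=\mu r/8$.

Take $\theta_*$ from Lemma A.1, so that $\|\theta-\theta_*\|\le\sqrt2\,r$. A retained outlier satisfies $l(\theta_*;X)\le\tau+\sqrt2\,Gr+G\sigma\|Z\|$. Apply Assumption 4.2 conditionally on $Z$ and then average:

$$\alpha\,P_{X\sim P_o,\,Z}\big(l(\theta+\sigma Z;X)\le\tau\big)\le\frac{18Gr\mu}{300G^2}\le\frac1{16\sqrt N}. \tag{5}$$

By (3), outliers contribute at most $\mu r/16$ in norm to $Eg_t$. Since $1-\alpha\ge1/2$, the three errors together give

$$\Big\|\frac{Eg_t}{1-\alpha}-\nabla L_i(\theta)\Big\|\le\frac{3\mu r}8. \tag{6}$$

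**(ii) Fluctuation.** Use Lemma A.2 and (4) for inliers, and (3) and (5) for outliers. This gives

$$E\|\nabla f_\sigma(\theta;X)\|^2\le\frac{4G\varepsilon}\sigma+\frac{G^2}{16\sqrt N}\le46\,G^2\kappa\sqrt{d/N}.$$

The left side is also at most $G^2$. Hence it is at most $46G^2S/N$.

Next consider one evaluation, and put $y=l/s$. If $y\le1$, then

$$1-\varphi'(l)=4y-3y^2\in[0,\tfrac43],\qquad \varphi(l)\frac{\sqrt d}\sigma=Gy(1-y)^2\le\frac{4G}{27}.$$

If $y>1$, then $\|\xi\|\le G$. In both cases $\|\xi\|\le G\min\{5y,3/2\}$, and so $\|\xi\|^2\le8G^2l/s$. By (4) and (5),

$$E\|\xi\|^2\le\frac{16G^2\varepsilon}s+\frac{9G^2}{64\sqrt N}\le182\,G^2\frac{\kappa d}{\sqrt N}.$$

Since also $\|\xi\|\le3G/2$, we have $E\|\xi\|^2\le182G^2W/N$.

Let $U$ be the average of the $m_t\ge W/S$ vectors computed from one sample. These are independent given the sample, so

$$E\|U\|^2\le E\|\nabla f_\sigma(\theta;X)\|^2+\frac{E\|\xi\|^2}{m_t}\le228\,\mu^2r^2S.$$

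By Lemma A.3, with probability at least $1-\delta_t$,

$$\|g_t-Eg_t\|\le\frac{3G}{10^4S}+\mu r\sqrt{\frac{456}{10^4}}\le\frac{\mu r}4. \tag{7}$$

**(iii) Descent.** Put $\eta=(1-\alpha)/L\in[\frac1{2L},\frac1L]$. By (6) and (7), $\theta_t=\theta-\eta(\nabla L_i(\theta)+e)$ with $\|e\|^2\le\mu^2r^2=\mu\varepsilon$. Smoothness and the PL inequality give

$$L_i(\theta_t)\le L_i(\theta)-\frac\eta2\|\nabla L_i(\theta)\|^2+\frac\eta2\|e\|^2\le\Big(1-\frac{\eta\mu}2\Big)\varepsilon\le\varepsilon_t.$$

Induction and a union bound prove the first claim.

**(iv) Cost and classification.** Now let $\varepsilon$ be the final target. For $t\le T$ we have $\varepsilon_{t-1}\ge\varepsilon\gamma^{T-t}$. Hence $S(\varepsilon_{t-1})\le\gamma^{-(T-t)/2}S(\varepsilon)$, and likewise for $W$. Also $m_t\le2W(\varepsilon_{t-1})/S(\varepsilon_{t-1})$. Since $\gamma^{-1/2}\le e^{-1/(8\kappa)}$,

$$\sum_{j\ge0}\gamma^{-j/2}\log\frac{4(j+1)^2}\delta=O\Big(\kappa\log\frac{2\kappa}\delta\Big).$$

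Both cost bounds follow.

Finally, suppose that $L_i(\theta_T)\le\varepsilon$, and apply Lemma A.1 at $\theta_T$. Almost every inlier has loss zero at $\theta_*$, and hence loss at most $G\sqrt{2\varepsilon/\mu}$ at $\theta_T$. An unflagged outlier has loss at most $2G\sqrt{2\varepsilon/\mu}$ at $\theta_*$. Assumption 4.2 bounds the mass of such outliers by $2\sqrt2/(300\sqrt N)\le1/(100\sqrt N)$. ∎

### A.2. Proof of Proposition 4.2

We use three conventions in this proof and the next.

- Rescaling $\theta$ and $l$ sets $G$ and $\mu$ to any desired values. It preserves $\kappa$, $N$ and $a\mu/G^2$.
- An instance in dimension $d'\le d$ gives one in dimension $d$ by ignoring the extra coordinates.
- For any $\alpha\le1/2$, we let $P_o$ be concentrated on one separate point with constant loss $300G^2/\mu$. Then Assumption 4.2 holds, and outliers carry no information.

We also write $\operatorname{Hub}(y)=y^2/2$ for $0\le y\le1/2$, and $\operatorname{Hub}(y)=y/2-1/8$ for $y\ge1/2$.

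**(i) Construction.** Normalize to $G=\mu=1$ and let $r^2=32\varepsilon$. Replace $d$ by $\min\{d,\lfloor1/(64r^2)\rfloor\}$, which is at least one when $c$ is small. Put

$$w=r/\sqrt d,\qquad p=4wd\le\tfrac12,\qquad \theta_0=0,\qquad K(\theta)=\operatorname{Hub}\big(\operatorname{dist}(\theta,[-w,w]^d)\big).$$

The function $K$ is the Moreau envelope of half the distance to the cube. It is therefore convex, $1$-smooth and $\frac12$-Lipschitz. For $b\in\{\pm w\}$, define

$$h_b(y)=\tfrac12(y-b)^2-\tfrac12(|y|-w)_+^2.$$

Its derivative is the projection of $y$ onto $[-w,w]$, minus $b$. Thus $h_b$ is convex, $1$-smooth and $2w$-Lipschitz, with minimum $h_b(b)=0$.

Fix $v\in\{\pm w\}^d$. With probability $1-p$, an inlier is a blank point with loss $K$. With probability $p$, it is the point $(j,v_j)$ for a uniform index $j$. The loss at a point $(j,b)$ is

$$l(\theta;(j,b))=K(\theta)+\frac dp\,h_b(\theta_j).$$

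All these losses are convex and nonnegative, with gradients of norm at most $\frac12+2wd/p=1$. The inlier risk

$$L_i(\theta)=K(\theta)+\sum_jh_{v_j}(\theta_j)$$

is $2$-smooth. It equals $\frac12\|\theta-v\|^2$ within distance $1/2$ of the cube, and it exceeds $1/8>a$ elsewhere. Also $L_i(0)=16\varepsilon\le a$. So Assumption 4.1 holds.

**(ii) Unseen coordinates.** Draw $v$ uniformly and suppose that $n\le d/(10p)$. Each index $j$ is absent from the sample with probability at least $9/10$. On that event, $v_j$ is uniform given the observations. Let $F$ be the fraction of indices with $\hat\theta_jv_j\le0$. Then $EF\ge0.45$, so

$$P(F\ge1/8)\ge\frac{0.45-1/8}{7/8}>\frac13.$$

Each such index contributes at least $w^2/2$ to the risk. Hence $F\ge1/8$ implies $L_i(\hat\theta)\ge r^2/16>\varepsilon$.

An $\varepsilon$-accurate algorithm therefore needs $n>d/(10p)=\sqrt d/(40r)$. In terms of the original dimension, this is at least $c\min\{N,\sqrt{dN}\}$. ∎

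### A.3. Proof of Proposition 4.3

An algorithm using $Q$ evaluations can be simulated with $Q$ samples. So Proposition 4.2 covers $d<d_0$, and we assume $d\ge d_0$.

Normalize to $G=1$ and $\mu=2/3$, so that $L\ge4/3$ and $a<1/8$. Let $r^2=12\varepsilon$, $\theta_0=0$ and $u=\theta/r$. We will choose absolute constants $A$, $\varrho$ and $C_1$ in this order, and then take $c$, and hence $r$, small enough. Replace $d$ by $\min\{d,\lfloor1/(2C_1r)\rfloor\}$, which is still at least $d_0$. Put

$$R=C_1dr\le\tfrac12.$$

The instances are indexed by $\omega\in\{\pm d^{-1/2}\}^d$, and their optimum will be $r\omega$.

**(i) A base risk.** Fix a smooth function from $[0,\infty)$ to $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $z(u)$ be its value at $\|u\|$. The derivatives of $z$ up to order three have operator norms bounded independently of $d$. With $A\ge1$ and $M=(2A+1)^2$, define

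$$H_\omega(u)=\tfrac12z(u/A)\|u-\omega\|^2\in[0,M/2],$$

$$K(\theta)=\operatorname{Hub}(\|\theta\|)+\tfrac12r^2-\tfrac12z(u/A)\big(\|\theta\|^2+r^2\big).$$

The function $K$ does not depend on $\omega$. It is nonnegative once $2Ar\le1/2$. Its gradient has norm $O(Ar)$ on $\|\theta\|\le2Ar$, and at most $1/2$ elsewhere. So $\|\nabla K\|\le1/2$ for small $r$. Moreover,

$$K(\theta)+r^2H_\omega(u)=\operatorname{Hub}(\|\theta\|)+\tfrac12r^2-r^2z(u/A)\langle u,\omega\rangle. \tag{8}$$

The Hessian in $\theta$ of the last term has norm $O(1/A)$. Choose $A$ so that this norm is at most $1/6$.

**(ii) Random cells.** Let $0<\varrho\le1/4$. Let $\{c_k\}$ be a homogeneous Poisson process in $\mathbb R^d$ with one expected point per ball of radius $\varrho$. Define

$$\Delta_k(u)=\min\Big\{\varrho,\ \min_{k'\ne k}\|u-c_{k'}\|\Big\}-\|u-c_k\|,\qquad V_k=\{\Delta_k>0\}.$$

Each $\Delta_k$ is $2$-Lipschitz. The cells $V_k$ are open, disjoint and locally finite, and $V_k$ lies within distance $\varrho$ of $c_k$.

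Let $\psi_k$ be the convolution of $\min\{1,(d\Delta_k/\varrho-1)_+\}$ with a fixed smooth probability density supported in the ball of radius $\varrho/(4d)$. Then:

- $\psi_k$ is smooth, takes values in $[0,1]$, and has support inside $V_k$;
- $\|\nabla\psi_k\|\le2d/\varrho$;
- $\psi_k(u)=1$ whenever $\Delta_k(u)\ge3\varrho/d$.

Set $q=E\sum_k\psi_k(0)$. The sum equals one if the ball of radius $\varrho$ about $0$ contains exactly one Poisson point and that point has norm at most $(1-3/d)\varrho$. Since $d\ge8$,

$$q\ge e^{-1}(1-3/d)^d\ge e^{-5}.$$

Define $\nu(\cdot)=q^{-1}E\sum_k\psi_k(0)I(c_k\in\cdot)$. This is a probability measure on the ball of radius $\varrho$. By translation invariance, for every $u$ and every bounded measurable $F$,

$$E\sum_k\psi_k(u)F(c_k)=q\int F(u+y)\,\nu(dy). \tag{9}$$

**(iii) The losses.** Given the centers, attach independent marks

$$B_k\sim\operatorname{Bernoulli}(R),\qquad Y_k\sim\operatorname{Bernoulli}\big(H_\omega(c_k)/M\big).$$

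Call cell $k$ *active* if $B_k=1$. An inlier $X$ consists of $\omega$ and an independent copy of this marked process. With $\chi(u)=z(8(u-\omega))$, its loss is

$$l(\theta;X)=K(\theta)+\frac{r^2}{qR}\sum_kB_k\psi_k(u)\Big[\chi(u)H_\omega(u)+(1-\chi(u))MY_k\Big]. \tag{10}$$

This function is nonnegative and continuously differentiable. The bracket lies in $[0,M]$, and its gradient in $u$ is bounded by an absolute constant $C_2$. The supports of the $\psi_k$ are disjoint. So the second term of (10) has a $\theta$-gradient of norm at most

$$\frac r{qR}\Big(\frac{2dM}\varrho+C_2\Big)\le\frac{e^5}{C_1}\Big(\frac{2M}\varrho+C_2\Big).$$

Once $\varrho$ is fixed below, choose $C_1$ to make this at most $1/2$. Then $\|\nabla l\|\le1$.

Let $\widetilde H_\omega(u)=\int H_\omega(u+y)\,\nu(dy)$. By (9),

$$L_i(\theta)=K(\theta)+r^2H_\omega(u)+r^2(1-\chi(u))\big(\widetilde H_\omega(u)-H_\omega(u)\big). \tag{11}$$

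The derivatives of $H_\omega$ up to order three are bounded by absolute constants. Hence $\widetilde H_\omega-H_\omega$ and its first two derivatives are $O(\varrho)$, uniformly in $d$. Choose $\varrho$ so that the Hessian in $\theta$ of the last term of (11) has norm at most $1/6$.

By (8) and (11), $L_i$ is $\frac43$-smooth on $\mathbb R^d$ and $\frac23$-strongly convex on the ball $\|\theta\|\le1/2$. It is nonnegative and vanishes at $r\omega$, so the PL inequality holds on that ball. Outside the ball, $L_i\ge K\ge1/8>a$. Finally, $L_i(0)\le\frac23r^2=8\varepsilon\le a$. Thus Assumption 4.1 holds.

Strong convexity also gives $L_i(\theta)\ge\frac13\|\theta-r\omega\|^2$ on the ball. Therefore

$$L_i(\hat\theta)\le\varepsilon\quad\Longrightarrow\quad\|\hat\theta/r-\omega\|\le\tfrac12. \tag{12}$$

**(iv) Reduction to the search game.** Draw $\omega$ uniformly. Consider an evaluation of an inlier at $\theta=ru$.

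- If $u$ lies in no active cell of that sample, the answer is $(K(\theta),\nabla K(\theta))$.
- If $u$ lies in an active cell $V_k$ with $\|c_k-\omega\|>1/2$, then $\|u-\omega\|>1/4$, so $\chi$ vanishes near $u$. The answer is determined by $\theta$, the centers and the single bit $Y_k$. This bit has mean $p_\omega(c_k)$, as in Lemma A.4 with $\zeta=z(\cdot/A)$.

Given an algorithm using $Q$ evaluations, we build a player for the game. The player generates the labels, the centers and the marks $B_k$ of all samples, none of which depends on $\omega$. It then runs the algorithm. When an active cell of a sample is entered for the first time, the player queries its center and stores the reply as $Y_k$. It answers inlier evaluations by (10) with $\chi$ replaced by zero, and outlier evaluations by the constant loss. If more than $J=\lfloor d^2/10^4\rfloor$ queries are needed, it gives up and names the origin. Otherwise it names $\hat\theta/r$.

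Each evaluation enters at most one new cell. That cell is active with probability $R$, independently of the earlier answers. By Markov's inequality, the player gives up with probability at most $QR/(J+1)$.

Couple the simulated and real runs by using the same labels, centers, marks $B_k$ and algorithmic randomness, and a common uniform variable for each $Y_k$. The two runs agree until an active cell with $\|c_k-\omega\|\le1/2$ is entered. So if the player neither wins nor gives up, the runs agree throughout, and by (12) the real algorithm fails. Lemma A.4 now gives

$$P\big(L_i(\hat\theta)\le\varepsilon\big)\le\frac14+\frac{QR}{J+1}\le\frac14+\frac{10^4C_1r}{d}\,Q.$$

An $\varepsilon$-accurate algorithm therefore needs $Q\ge d/(4\cdot10^4C_1r)$. Since $N=18/r^2$, this is at least $c\min\{N,d\sqrt N\}$ in terms of the original dimension. ∎

### A.4. Proof of Proposition 5.1

Normalize to $G=\mu=1$. Use the inliers of Appendix A.2 in one dimension, with $w=\min\{\alpha/8,\sqrt{2a}\}$, $p=4w$ and $v=\pm w$. Since $L_i(0)=w^2/2\le a$, Assumption 4.1 holds as before.

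Choose the outliers as follows. The point $(1,-v)$ has $P_*$-mass $(1-\alpha)p\le\alpha/2$. The remaining outlier mass sits on a point with constant loss $1$. Then $P_*$ is the same for both signs of $v$. Also $L_o\ge1/2$, which gives the stated gap.

At the optimum $v$, the point $(1,-v)$ has loss $2w^2/p=w/2$, and its mass is at most $4w$. Hence $\alpha P_o(l(v;X)\le y)\le8y$ for all $y>0$.

Every $\theta$ has $\theta v\le0$ for one choice of $v$. In that instance its risk is at least $w^2/2=\min\{a,\alpha^2/128\}$. ∎

### A.5. Comparison with the assumptions of ALTBI

Besides the gradient conditions on a parameter set $\Theta$, Cho et al. (2024) assume losses in $[0,1]$, disjoint inlier and outlier supports, a gap between $L_o$ and $L_i$, and

$$\big(E_{P_i}\sqrt{l(\theta;X)}\big)^2\le(1-c')L_i(\theta)\quad\text{for some }c'\in(0,1).$$

In the coordinates that the constructions use, take $\Theta=[-w,w]^d$ in Appendix A.2 and $\Theta=\{\|\theta\|\le r\}$ in Appendix A.3. In both cases $\Theta$ contains $\theta_0$ and every candidate optimum, the PL inequality holds on $\Theta$, and $K=0$ there.

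At each $\theta\in\Theta$, an inlier has nonzero loss with probability at most $1/2$. The Cauchy–Schwarz inequality then gives the displayed condition with $c'=1/2$. Inlier losses on $\Theta$ are at most $2r\le1$. After division by the constant outlier loss, all losses lie in $[0,1]$ and $L_o=1$, so the gap condition holds. The supports are disjoint by construction. Restricting an algorithm to $\Theta$ cannot invalidate a lower bound.

Finally, consider the instance of Appendix A.2 at $\theta_0=0$. Every point $(j,v_j)$ has loss $L_i(0)/p>L_i(0)$, and every other point has zero gradient. Truncation at $L_i(0)$ therefore leaves the parameter unchanged, for every batch size and learning rate, as claimed in Section 5.
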